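# Exact volatility of a locally spherical minority game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a batch minority game (MG) in which every agent normalises its own score difference over a time window $1/\epsilon$. For $\epsilon=1$ this is the conventional game. For $\epsilon\to0$ each agent obeys its own spherical constraint as a time average. With Gaussian strategies the whole family has the conventional transition point $\alpha_c\approx0.3374$. We solve it rigorously for slow normalisation, taking first long times, then $\epsilon\to0$, and then many agents and vanishing payoff noise. The volatility is obtained in closed form for $\alpha>\alpha_c$. For $\alpha<\alpha_c$ it follows from three scalar equations, provided the initial scores are independent with a symmetric unimodal law of finite variance. The solution has a high-volatility and a low-volatility branch. For any initial law of finite variance, the volatility is of order $1/\alpha$ at small $\alpha$ exactly when $\mathbb E|q(0)|^{-1}>2$. The *tabula rasa* solution also bounds the volatility of the conventional batch game with Gaussian strategies from above, at every $\alpha\ne\alpha_c$.

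## 1. Introduction

In the minority game [1], $N$ traders respond to public information with $p=\alpha N$ possible values, and each tries to act against the majority. The game has a phase transition at $\alpha_c\approx0.3374$, located by replica and generating functional methods [2, 3]. Below $\alpha_c$ the stationary state depends on the initial scores. As $\alpha\to0$ the volatility $\sigma^2$ is then of order $1/\alpha$ for unbiased starts and of order $\alpha$ for strongly biased ones [3]. These methods give the persistent order parameters above $\alpha_c$. For the batch game they give the volatility only approximately, and the non-ergodic states only asymptotically.

Galla, Coolen and Sherrington [4] introduced a spherical MG to obtain a game whose volatility can be calculated. Its agents play linear combinations of their strategies, subject to one global constraint. The price is the loss of much of the original phenomenology. The transitions move, initial conditions become irrelevant, and the volatility vanishes at small $\alpha$. A second spherical model [5], developed further in [6, 7], restores the dependence on initial conditions. Its ergodicity-breaking transition is at $\alpha=1/2$, however, and its non-ergodic phase was treated in [5] by simulation and conjecture.

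In this paper we show that one can keep both solvability and the true transition by giving every agent its own constraint. The time-averaged bids are then exactly those of the conventional game. For Gaussian strategies, slow normalisation and vanishing noise, we prove that
$$\sigma^2=H+\frac12\Big(\sqrt{1-c}+\frac{w}{\sqrt\alpha}\Big)^2 .$$
Here $H$ is the predictability, and $c$ and $w$ are the population averages of $m_i^2$ and $\sqrt{1-m_i^2}$, where $m_i$ is the time-averaged strategy weight of agent $i$. We determine these quantities above $\alpha_c$ for every start, and below $\alpha_c$ for symmetric unimodal initial laws of finite variance. Neither time-translation invariance nor replica symmetry is assumed. The values of $\alpha_c$, and of $H$ and $c$ above it, are those of [2, 3] and are not new.

The proof reduces the dynamics to a semidefinite program, which we then evaluate for large $N$. Our decision rule resembles the RMSProp optimiser. The idea that slow coordinate-wise normalisation leads to a program of max-cut type is due to Cohen, Damian, Talwalkar, Kolter and Lee [8], who derived it heuristically; see also [9]. Random programs of this type with Wigner couplings were studied in [10, 11]. In the MG, some scores run away and the initial scores are never forgotten. In addition, the constraints of the program are determined by the same disorder as its couplings.

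## 2. Model Definitions

Agent $i$ holds two strategies $\mathbf R_{i1},\mathbf R_{i2}\in\mathbb R^p$. As in [4], it plays the combination $\frac12(1+m_i)\mathbf R_{i1}+\frac12(1-m_i)\mathbf R_{i2}$. Let $W$ be the $N\times p$ matrix with rows $W_i=(\mathbf R_{i1}-\mathbf R_{i2})/\sqrt{2N}$, and put
$$b=\frac1{\sqrt{2N}}\sum_i(\mathbf R_{i1}+\mathbf R_{i2}),\qquad A(m)=b+W^Tm,\qquad J=WW^T. \tag{1}$$
The rescaled total bids are the components of $A(m)/\sqrt2$. We call the strategies *Gaussian* if all their entries are independent $\mathcal N(0,1)$ variables. Then $W$ and $b$ are independent, with entries of variance $1/N$ and $1$.

The score differences start at $q(0)=q^0$ and follow the usual batch rule,
$$q(t+1)=q(t)-W\big[A(m(t))+\tau\eta(t)\big]. \tag{2}$$
We have added payoff noise of strength $\tau\ge0$, with the $\eta(t)$ independent and uniform on $\{-1,1\}^p$. The decision rule is
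$$q_i(t)=\lambda_i(t)m_i(t),\qquad \lambda_i(t)=(1-\epsilon)\lambda_i(t-1)+\epsilon\,q_i(t)m_i(t). \tag{3}$$
For $0<\epsilon<1$ we fix $\lambda_i(-1)>0$ and take the positive root for $\lambda_i(t)$. For $\epsilon=1$ we have $\lambda_i=|q_i|$ and $m_i=\operatorname{sgn}q_i$, with $\operatorname{sgn}0=1$. Thus $\epsilon=1$, $\tau=0$ is the conventional batch MG of [3].

An overbar denotes the average over $0\le t<T$. The volatility is the mean square of the agents' total bid,
$$\sigma^2(T)=\overline{|A(m)|^2}/2p .$$

Let $\mathcal Q=[-1,1]^N$, and let $A^*$ be the point of least norm in $A(\mathcal Q)$. Define
$$\mathcal M=\{m\in\mathcal Q:A(m)=A^*\},\qquad F=\{i:W_i\cdot A^*=0\}.$$
Every $m\in\mathcal M$ has $m_i=-\operatorname{sgn}(W_i\cdot A^*)$ for $i\notin F$. These will be the frozen agents.

We call $(W,b)$ *regular* if no $W_i$ vanishes and some $m^\circ\in\mathcal M$ has $|m_i^\circ|<1$ for all $i\in F$. Gaussian strategies are almost surely regular. Indeed, the projection of Lebesgue-almost every point onto a polytope lies in the relative interior of the face exposed by the residual. If moreover $A^*\neq0$, then $|F|<p$ and the rows in $F$ are linearly independent, so $\mathcal M$ is a single point.

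For $m\in\mathcal Q$ put
$$V(m)=\max\{\operatorname{tr}JX: X\succeq0,\ X_{ii}\le1-m_i^2\}=\inf_{K\succeq J}\sum_i\kappa_i(1-m_i^2), \tag{4}$$
where $K=\operatorname{diag}(\kappa_i)$. The second equality is semidefinite duality [12]. Writing $X$ as a Gram matrix and rescaling its vectors gives
$$\big|\sqrt{V(m)}-\sqrt{V(m')}\big|\le\|W\|\Big(\sum_i|m_i^2-m_i'^2|\Big)^{1/2}. \tag{5}$$
Finally, let
$$P(m)=q^0\cdot m+\tfrac14V(m).$$
Since $\kappa_i\ge J_{ii}$ in (4), the function $P(m)+\frac14\sum_iJ_{ii}m_i^2$ is concave. For regular $(W,b)$, therefore, $P$ has a unique maximiser $m^*$ on $\mathcal M$.

## 3. Long-Time Dynamics

In this section $N$ is finite and the strategies are fixed. We say that a time average $\bar f$ has the *slow limit* $L$ if, along every sequence $\epsilon\to0$, almost surely $\limsup_{T\to\infty}|\bar f-L|\to0$.

**Theorem 1.** *Let $(W,b)$ be regular and $q^0$ arbitrary.*

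*(i) For all $0<\epsilon\le1$ and $\tau\ge0$, almost surely all limit points of $\bar m$ lie in $\mathcal M$, and*
$$\limsup_{T\to\infty}2p\,\sigma^2(T)\le|A^*|^2+\max_{\mathcal M}V. \tag{6}$$

*(ii) For $\tau>0$, the averages $\bar m$ and $\sigma^2(T)$ have slow limits $m_\tau\in\mathcal M$ and $\sigma_\tau^2$, which satisfy*
$$\sum_iJ_{ii}(m_{\tau,i}-m_i^*)^2\le\tau^2p,\qquad 0\le|A^*|^2+V(m_\tau)-2p\,\sigma_\tau^2\le\tau^2p. \tag{7}$$
*The time average of $\sum_iJ_{ii}[m_i(t+1)+m_i(t)-2m_{\tau,i}]^2$ has a slow limit of at most $4\tau^2p$.*

For weak noise the agents thus oscillate with period two about $m^*$. Their fluctuations produce the largest volatility that the constraints allow.

### 3.1. Arbitrary normalisation windows

We drop the agent index and write $\lambda_-=\lambda(t-1)$. Rule (3) implies
$$\lambda(1-\epsilon m^2)=(1-\epsilon)\lambda_-,\qquad(\lambda-|q|)(1+\epsilon|m|)=(1-\epsilon)(\lambda_--|q|). \tag{8}$$
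The first identity gives $m^2\le1/\epsilon$, so $q$ has bounded increments. The second then shows that $\lambda-|q|$ is bounded in time, and hence so is $|q|-qm=|m|(\lambda-|q|)$. In particular $\lambda(t)=O(t)$.

Multiply the first identity over $t<T$ and use the arithmetic–geometric mean inequality. This gives
$$\limsup_{T\to\infty}\overline{m_i^2}\le1, \tag{9}$$
which also holds trivially for $\epsilon=1$.

Let $y(t)=-\sum_{t'<t}[A(m(t'))+\tau\eta(t')]$, so that $q=q^0+Wy$. With $C$ independent of time,
$$y\cdot A(m)=y\cdot b+m\cdot(q-q^0)\ge y\cdot b+\|Wy\|_1-C\ge y\cdot A^*-C.$$
Therefore
$$|y(t+1)|^2\le|y(t)|^2+2|A^*||y(t)|-2\tau y(t)\cdot\eta(t)+C'.$$
By Azuma's inequality, $\sum_{t<T}y\cdot\eta=o(T^2)$ almost surely. Summing, we find that $L=\limsup|y(T)|/T$ obeys $L^2\le|A^*|L$.

Now $-y(T)/T=A(\bar m)+o(1)$, and the limit points of $\bar m$ lie in $\mathcal Q$ by (9). They must therefore lie in $\mathcal M$. Again by (9), every limit point of the empirical covariance of $m$ is feasible in (4) for the corresponding limit of $\bar m$. This proves (i).

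It also follows that $q(t)/t\to-WA^*$. Since $\lambda_i-|q_i|$ is bounded, $m_i(t)\to m_i^\circ$ for $i\notin F$.

### 3.2. Slow normalisation

If $F$ is empty, (ii) follows at once. Otherwise we restrict all agent indices to $F$. We identify the span of the remaining rows of $W$ with $\mathbb R^k$, where $k\le p$, and project $y$ and $\eta$ onto it. Then $W$ has full column rank. With $x$ the projection of $y$ and $u=m-m^\circ$,
$$q=q^0+Wx,\qquad x(t+1)=x(t)-W^Tu(t)-\tau\eta(t)+o(1), \tag{10}$$
and $|A(m)|^2=|A^*|^2+u^TJu+o(1)$.

*Sum rules.* Put $Z_t=\sum_{t'\le t}(1+|x(t')|)$. Since $x$ has bounded increments, $|x(t)|^2\le CZ_t$, so $\sum_t|x(t)|^2/Z_t^2$ is bounded. Martingale convergence and Kronecker's lemma give $\sum_{t\le T}x\cdot\eta=o(Z_T)$. Summing the increments of $|x|^2$ and using $|x(T)|^2\ge0$, we obtain
$$\overline{u\cdot(q-q^0)}\le\tfrac12\overline{u^TJu}+\tfrac12\tau^2k+o\big(1+\overline{|x|}\big). \tag{11}$$

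For each agent, (3) gives
$$qm=\lambda_-+\frac{\lambda-\lambda_-}\epsilon,\qquad|q|\le\frac{qm+\lambda}2=\lambda_-+\frac{1+\epsilon}{2\epsilon}(\lambda-\lambda_-). \tag{12}$$
Hence $\overline{\lambda_-}$, $\bar\lambda$ and $\overline{|q|}$ are at most $\overline{qm}+o(1)$. Because $|m_i^\circ|<1$, equations (9) and (11) bound the upper limits of all these averages by a constant independent of $\epsilon$. Moreover,
$$|\lambda-\lambda_-|\le\epsilon(qm+\lambda_-),\qquad|q-\lambda_-m|\le\sqrt\epsilon\,(qm+\lambda_-). \tag{13}$$

Let $g:[0,\infty)\to[0,1]$ be continuous and non-decreasing. Its primitive is convex, so $\sum_{t<T}g(\lambda_-)(\lambda-\lambda_-)\le\lambda(T-1)$. Apply the first part of (12) to $qm$, and the second to $g(\lambda_-)m^\circ q$. The terms $\lambda(T-1)/\epsilon$ cancel, leaving
$$\overline{qm-m^\circ q}\ \ge\ \overline{(1-g(\lambda_-))(\lambda_--m^\circ q)}-o(1). \tag{14}$$

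*The limiting law.* Consider the empirical law of $(\lambda(t),m(t),\eta(t),\lambda(t+1),m(t+1))$, together with $\overline{mm^T}$. The bounds above give tightness. Take any subsequential limit as $T\to\infty$ and then $\epsilon\to0$. Call the limiting variables $(\lambda,m,\eta,\lambda',m')$, and set $\Lambda=\operatorname{diag}(\lambda_i)$ and $q=\Lambda m$.

The variables $\lambda_i$, $m_i^2$ and $\lambda_im_i^2$ are integrable. The pairs $(\lambda,m)$ and $(\lambda',m')$ have the same law. By the martingale law of large numbers, $\eta$ is independent of $(\lambda,m)$. Equations (10) and (13) give
$$\lambda'=\lambda,\qquad q-q^0\in\operatorname{Ran}W,\qquad\Lambda m'=\Lambda m-Ju-\tau W\eta. \tag{15}$$
Second moments might have been lost in rare bursts. We record the loss as $D=\lim\overline{mm^T}-\mathbb E\,mm^T\succeq0$. By (9), $D_{ii}\le\mathbb E(1-m_i^2)$.

Let $m(\Lambda)$ and $X$ be the mean and covariance of $m$ given $\Lambda$. Then
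$$\Lambda X\Lambda=(\Lambda-J)X(\Lambda-J)+\tau^2J.$$
The diagonal entries show that $\lambda_i>0$. A non-zero vector with $Jv=\mu\Lambda v$ and $\mu\ge2$ would violate this equation, so $2\Lambda\succ J$. Equivalently, $M=W^T\Lambda^{-1}W$ satisfies $0\prec M\prec2$.

By (15), $m(\Lambda)$ maximises $2q^0\cdot m-m^T\Lambda m$ subject to $W^T(m-m^\circ)=0$. The conditional covariance $C$ of $x$ solves $C=(1-M)C(1-M)+\tau^2$, so that
$$C=\tau^2[M(2-M)]^{-1},\qquad X=\Lambda^{-1}WCW^T\Lambda^{-1}. \tag{16}$$

*Identification of $\Lambda$.* On the convex set $\{2\Lambda\succ J\}$ define
$$\Phi(\Lambda)=\operatorname{tr}\Lambda+\max_{W^T(m-m^\circ)=0}\big(2q^0\cdot m-m^T\Lambda m\big)-\frac{\tau^2}2\log\det(2M^{-1}-1).$$
Differentiation gives
$$\partial_i\Phi=1-m_i(\Lambda)^2-X_{ii}=\mathbb E(1-m_i^2\mid\Lambda).$$
The matrix $M^{-1}$ is concave in $\Lambda$, because $v^TM^{-1}v=\min\{m^T\Lambda m:W^Tm=v\}$. Hence $\Phi$ is convex. It is strictly convex, because $\operatorname{tr}M=\sum_iJ_{ii}/\lambda_i$ is not constant on any segment.

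Furthermore, $\Phi$ diverges at the boundary of its domain. It is bounded below by $\sum_i\lambda_i(1-m_i^{\circ2})-O(\log(2+\|\Lambda\|))$. It therefore has a unique minimiser $\Lambda_\tau$, which lies in the interior.

We now pass to the limit in (11), using (13) and (14). Choose $g=0$ on $[0,n]$ and $g=1$ on $[n+1,\infty)$, and let $n\to\infty$ last. This yields
$$\mathbb E[\operatorname{tr}\Lambda-m^\circ\cdot q-u\cdot q^0]\le\tfrac12\mathbb E\,u^TJu+\tfrac12\operatorname{tr}JD+\tfrac12\tau^2k.$$
On the other hand, stationarity of $|x|^2$ given $\Lambda$ implies
$$\mathbb E\,u\cdot(q-q^0)=\tfrac12\mathbb E\,u^TJu+\tfrac12\tau^2k.$$
Subtraction gives $\mathbb E\,\lambda\cdot\nabla\Phi\le\frac12\operatorname{tr}JD$. Since $D_{ii}\le\mathbb E\,\partial_i\Phi$,
$$\mathbb E\,(\lambda-\lambda_\tau)\cdot\nabla\Phi(\Lambda)\le-\tfrac12\operatorname{tr}(2\Lambda_\tau-J)D\le0.$$
Strict convexity forces $\Lambda=\Lambda_\tau$, and then $D=0$. All subsequential limits thus have the same first and second moments. The slow limits therefore exist, with
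$$m_\tau=m(\Lambda_\tau),\qquad 2p\,\sigma_\tau^2=|A^*|^2+\operatorname{tr}JX .$$

*Distance from the optimum.* At $\Lambda=\Lambda_\tau$ we have $X_{ii}=1-m_{\tau,i}^2$, so $m_\tau\in\mathcal M$. By (16), $\operatorname{tr}(2\Lambda-J)X=\tau^2k$, which is the familiar duality gap on a central path [12]. Hence
$$\operatorname{tr}JX\le V(m_\tau)\le2\operatorname{tr}\Lambda X=\operatorname{tr}JX+\tau^2k.$$
For any $m\in\mathcal M$ we have $V(m)\le2\sum_i\lambda_i(1-m_i^2)$. The maximising property of $m_\tau$ then gives
$$4P(m)\le4P(m_\tau)+\tau^2k-2(m-m_\tau)^T\Lambda(m-m_\tau).$$
Taking $m=m^*$ and using $2\lambda_i\ge J_{ii}$ proves (7).

Finally, by (16) the sum of two successive values of $x$ has covariance $2\tau^2M^{-1}$. So $v=m+m'-2m_\tau$ obeys $\mathbb E\,v^T\Lambda v=2\tau^2k$, which gives the last claim. ∎

## 4. Analysis of Stationary States

### 4.1. The single-agent problem

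From now on the strategies are Gaussian and $p/N\to\alpha$. We write $[f]=N^{-1}\sum_if_i$, and "whp" means with probability tending to one. A law is *symmetric unimodal* if it is a mixture of an atom at zero and an even density that does not increase with $|q|$. This includes the *tabula rasa* start $q^0=0$.

Let $q^0$ now also denote a single initial score, and let $z\sim\mathcal N(0,1)$ be independent of it. For a function $\mathsf m(q^0,z)\in[-1,1]$ define
$$c=\mathbb E\,\mathsf m^2,\qquad w=\mathbb E\sqrt{1-\mathsf m^2},\qquad\rho=\sqrt{\alpha/(1+c)},$$
$$R=\sqrt{\alpha(1+c)}-\mathbb E\,z\mathsf m,\qquad S=\sqrt{\alpha(1-c)}+w,\qquad\mathcal F=\mathbb E\,q^0\mathsf m+\tfrac14S^2.$$
The functional $R$ is strongly convex in $L^2$. The functional $\mathcal F$ is strongly concave: $\alpha(1-c)$ is strongly concave, while $w^2$ and the geometric mean of these two are concave.

The minimiser of $R$ and its value are
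$$\mathsf m=\max\{-1,\min\{1,z/\rho\}\},\qquad R_{\min}=\frac{\alpha-\operatorname{erf}(\rho/\sqrt2)}\rho, \tag{17}$$
where $c=\mathbb E\min\{1,z^2/\rho^2\}$. These are the static equations of the conventional game [2, 3]. The minimum $R_{\min}$ increases strictly with $\alpha$ and changes sign at $\alpha_c\approx0.3374$.

Let $\mathsf m^*$ be the minimiser (17) if $\alpha>\alpha_c$, and the maximiser of $\mathcal F$ on $\{R\le0\}$ if $\alpha<\alpha_c$.

**Theorem 2.** *Let the strategies be Gaussian and $\alpha\neq\alpha_c$. If $\alpha<\alpha_c$, assume that the $q_i^0$ are independent of each other and of the strategies, with a common symmetric unimodal law of finite variance.*

*Let $N\to\infty$ and $\tau\downarrow0$ at any relative rate. Then, in probability, the empirical law of $m_\tau$ tends to the law of $\mathsf m^*$, the predictability $|A^*|^2/2p$ tends to $H=R^2/2\alpha$, and*
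$$\sigma_\tau^2\ \to\ \sigma^2=H+\frac12\Big(\sqrt{1-c}+\frac w{\sqrt\alpha}\Big)^2, \tag{18}$$
*with all quantities evaluated at $\mathsf m^*$.*

*For $\alpha<\alpha_c$ one has $H=0$, and $\mathsf m^*$ is the root in $(-1,1)$ of*
$$q^0+\beta z=\beta\rho\,\mathsf m+\tfrac12\kappa(\mathsf m)\,\mathsf m,\qquad\kappa(m)=s+\frac S{\sqrt{1-m^2}},\qquad s=S\sqrt{\frac\alpha{1-c}}. \tag{19}$$
*Here $(c,w,\beta)$ is the unique solution with $c<1$ and $\beta>0$ of*
$$c=\mathbb E\,\mathsf m^2,\qquad w=\mathbb E\sqrt{1-\mathsf m^2},\qquad\mathbb E\,z\mathsf m=\sqrt{\alpha(1+c)}. \tag{20}$$

Almost surely $\|W\|\le2+\sqrt\alpha$ and $\min_iJ_{ii}\ge\alpha/2$ for large $N$. By (5) and (7), it therefore suffices to find the limits of $|A^*|^2/N$, of $V(m^*)/N$ and of the empirical law of $m^*$.

For $\alpha>\alpha_c$, Lemma 3 below shows that whp $A^*\neq0$. Then $\mathcal M$ is a single point, and we may set $q^0=0$.

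### 4.2. Three Gaussian estimates

We use Gordon's comparison theorem [13] in the form given in [14]. Let $G$, $g$ and $h$ have independent standard Gaussian entries, let $U$ and $Y$ be compact, and let $f$ be continuous. Put
$$\Psi=\min_{u\in U}\max_{y\in Y}\{y^TGu+f(u,y)\},\qquad\Psi'=\min_{u\in U}\max_{y\in Y}\{|u|\,g\cdot y+|y|\,h\cdot u+f(u,y)\}.$$
Then $\mathbb P(\Psi<x)\le2\,\mathbb P(\Psi'\le x)$. If the sets are convex and $f$ is convex–concave, then also $\mathbb P(\Psi>x)\le2\,\mathbb P(\Psi'\ge x)$.

In our case $A(m)=Gu$, with $G=(b,\sqrt NW^T)$ and $u=(1,m/\sqrt N)$. Uniformly on $\mathcal Q$,
$$\frac{|u||g|+h\cdot u}{\sqrt N}=R_N(m)+o(1),\qquad R_N(m)=\sqrt{\alpha(1+[m^2])}-[zm],$$
where the $z_i$ are independent standard Gaussians.

**Lemma 3.** *Fix a small $\gamma>0$.*

*(a) Let $\alpha>\alpha_c$. There is $\gamma'>0$ such that whp $|A^*|\ge(R_{\min}-\gamma)\sqrt N$, and every $m\in\mathcal Q$ with $|A(m)|\le(R_{\min}+\gamma')\sqrt N$ has $|[m^2]-c(\mathsf m^*)|\le\gamma$.*

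*(b) Let $\alpha<\alpha_c$. Then whp $A(\mathcal Q)$ contains the ball of radius $r=(|R_{\min}|-\gamma)\sqrt N$ about $0$. Each $m\in\mathcal Q$ is then within $\ell^\infty$ distance $2|A(m)|/r$ of $\mathcal M$.*

*Proof.* Let $\tilde m_i$ be the function (17) evaluated at $z_i$. Strong convexity and the law of large numbers give
$$R_N(m)\ge R_{\min}+\text{const}\,[(m-\tilde m)^2]-o(1),\qquad R_N(\tilde m)\to R_{\min}.$$
For (a), apply the comparison with $Y$ the unit ball. Do this first on $\mathcal Q$, and then on its subset where $|[m^2]-c|\ge\gamma$.

For (b), exchange the roles of $u$ and $y$. The comparison value for $\min_{|y|=1}\max_my\cdot A(m)$ is $\max_u(h\cdot u-|u||g|)=(|R_{\min}|+o(1))\sqrt N$. This bounds the support function of $A(\mathcal Q)$ from below.

Given $m$ with $\theta=|A(m)|/r>0$, choose $m'\in\mathcal Q$ with $A(m')=-A(m)/\theta$. Then $(m+\theta m')/(1+\theta)\in\mathcal M$. ∎

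**Lemma 4.** *Almost surely, uniformly in $m\in\mathcal Q$,*
$$V(m)/N\ge\Big(\sqrt{\alpha[1-m^2]}+\big[\sqrt{1-m^2}\,\big]\Big)^2-o(1).$$

*Proof.* Let $D$ be diagonal with $0\preceq D\preceq2/\alpha$. Suppose first that $D$ is deterministic and that the empirical law of its entries tends to that of a variable $\theta$. Then the spectral law of $W^TDW$ has a limit $\nu$ [15]. For $x$ to the right of the support of $\nu$, the number $s=\alpha\int(x-x')^{-1}\nu(dx')$ satisfies
$$x=\frac\alpha s+\mathbb E\frac\theta{1-s\theta}, \tag{21}$$
and $1/s$ is outside the support of $\theta$ [16]. Since $s\to0$ continuously as $x\to\infty$, we have $s\theta<1$.

This remains true when $D$ depends on $W$. Indeed, the average of a Lipschitz function over the singular values of $D^{1/2}W$ is an $O(1/N)$-Lipschitz function of $\sqrt NW$. It deviates from its mean by $\gamma$ with probability at most $2e^{-\text{const}\,\gamma^2N^2}$. A $\gamma$-net of the matrices $D^{1/2}$ has only $e^{O(N)}$ elements. Almost surely, then, the deviation tends to zero uniformly in $D$.

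Now take any sequences $m\in\mathcal Q$ and $K\succeq J$, and set $D=K^{-1}$. Along a subsequence, the empirical law of $(1/\kappa_i,1-m_i^2)$ tends to that of a pair $(\theta,a)$. Since $W^TDW\preceq1$, equation (21) holds for all $x>1$. The Cauchy–Schwarz inequality gives, with the convention $0/0=0$,
$$\big(\sqrt{\alpha\mathbb Ea}+\mathbb E\sqrt a\big)^2\le\Big(\frac\alpha s+\mathbb E\frac\theta{1-s\theta}\Big)\Big(s\,\mathbb Ea+\mathbb E\frac{a(1-s\theta)}\theta\Big)=x\,\mathbb E\frac a\theta.$$
By lower semicontinuity, $\mathbb E(a/\theta)\le\liminf[\kappa(1-m^2)]$. Let $x\downarrow1$ and use (4). ∎

**Lemma 5.** *Let $U$ have at most $p$ independent columns of law $\mathcal N(0,\Sigma/N)$, where $0\prec\Sigma\preceq1$. Let $B\succ s\Sigma$ be deterministic, with $s>0$. With probability at least $1-e^{-sN\gamma^2/2}$,*
$$\|B^{-1/2}U\|\le\gamma+\Big(\frac p{Ns}+\frac1N\operatorname{tr}(B-s\Sigma)^{-1}\Big)^{1/2}.$$

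*Proof.* The Sudakov–Fernique inequality [17] gives
$$\sqrt N\,\mathbb E\|B^{-1/2}U\|\le\mathbb E\max_{v^TBv\le1}\big(|\Sigma^{1/2}v||g|+h\cdot\Sigma^{1/2}v\big),$$
with $g\in\mathbb R^p$ and $h\in\mathbb R^N$ standard Gaussian. Split $B=s\Sigma+(B-s\Sigma)$. By Cauchy–Schwarz, the square of the maximum is at most
$$|g|^2/s+h^T\Sigma^{1/2}(B-s\Sigma)^{-1}\Sigma^{1/2}h .$$
This bounds the mean. The norm is $(sN)^{-1/2}$-Lipschitz in the underlying standard Gaussians, so Gaussian concentration completes the proof. ∎

### 4.3. A penalised problem

Fix $\delta>0$, and let $\mathsf m_\delta$ maximise $\mathcal F-R_+^2/2\delta$, where $R_+=\max\{R,0\}$. In this subsection $c,w,\rho,R,S,s$ refer to $\mathsf m_\delta$, and $\beta=R/\delta$.

We first check that $\beta>0$. Otherwise the penalty has zero derivative at $\mathsf m_\delta$, which then maximises $\mathcal F$. By uniqueness $\mathsf m_\delta$ is even in $z$, and so $R>0$, a contradiction.

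Next, $c<1$. If $|\mathsf m_\delta|=1$ almost surely, shrinking it on the event $|q^0+\beta z|<\beta\rho$ would increase the objective.

Near $\mathsf m_\delta$ the objective is thus a smooth function of the four moments $\mathbb E q^0\mathsf m$, $\mathbb Ez\mathsf m$, $c$ and $w$. Varying $\mathsf m_\delta$ on events of small probability shows that it maximises pointwise
$$(q^0+\beta z)m-\tfrac12\beta\rho m^2+\psi(m),\qquad\psi(m)=\tfrac s4(1-m^2)+\tfrac S2\sqrt{1-m^2}.$$
Since $\psi'(m)=-\frac12\kappa(m)m$, the function $\mathsf m_\delta$ solves (19).

At finite $N$, let $m^\delta$ maximise over $\mathcal Q$ the function
$$q^0\cdot m+\sum_i\psi(m_i)-|A(m)|^2/2\delta. \tag{22}$$
Write $|A|^2/2\delta=\max_y(y\cdot A-\delta|y|^2/2)$. Whp $y$ may be confined to a ball of radius $O(\sqrt N)$. The comparison problem is then the maximisation of
$$\mathcal G_N(m)=[q^0m+\psi(m)]-R_N(m)_+^2/2\delta.$$
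This function is strongly concave. By (19), its gradient at $\tilde m_i=\mathsf m_\delta(q_i^0,z_i)$ tends to zero in mean square. Hence
$$\mathcal G_N(m)\le\mathcal G_N(\tilde m)-\tfrac s4[(m-\tilde m)^2]+o(1).$$

The two-sided comparison identifies the limiting maximum of (22). The one-sided comparison shows that the maximum is not attained where the empirical law of $(q_i^0,m_i)$ is a fixed distance from the law of $(q^0,\mathsf m_\delta)$. This way of obtaining empirical laws is used in [18].

So the empirical law of $(q_i^0,m_i^\delta)$ converges to that of $(q^0,\mathsf m_\delta)$. The first two terms of (22), divided by $N$, therefore converge. The third must converge as well, which gives
$$|A(m^\delta)|/\sqrt N\to R=\beta\delta. \tag{23}$$

The next lemma is the main step. It provides a feasible point for the dual problem in (4), although that point depends on $W$.

**Lemma 6.** *Let $K=\operatorname{diag}\kappa(m_i^\delta)$. For every $\gamma>0$, whp $J\preceq(1+\gamma)K$.*

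*Proof.* Write $m=m^\delta$ and $y=-A(m)/\delta$. Let $\phi:\mathbb R\to(-1,1)$ be the inverse function of $-\psi'$. Stationarity in (22) means
$$m=\phi(q^0+Wy),\qquad b=-W^T\phi(q^0+Wy)-\delta y.$$

*The conditional law of $W$.* For fixed $W$ and $q^0$, the map $y\mapsto b$ is a diffeomorphism, since it is minus the gradient of a smooth strongly convex function. Given $q^0$, the pair $(W,y)$ therefore has density proportional to
$$e^{-\frac N2\operatorname{tr}WW^T-\frac12|W^Tm+\delta y|^2}\,\Delta,\qquad\Delta=\det\big(\delta+W^T\operatorname{diag}(\phi')W\big).$$
Condition on $y$ and $Wy$, which fixes $m$ and $\phi'$. Rotate $y$ onto the first axis and write $W=(\zeta/\sqrt N,U)$. The law of $U$ is then a Gaussian law $\mathbb Q$ reweighted by $\Delta$. Under $\mathbb Q$ the columns are independent, with covariance $\Sigma/N$, where
$$\Sigma=1-\frac{mm^T}{N+|m|^2}.$$

By the Cauchy–Binet formula, $\Delta$ is a positive combination of squared minors of $W$. Under $\mathbb Q$, each squared minor is a constant times a product of independent variables $\chi_1^2,\dots,\chi_j^2$ with $j\le p$. Its second moment is $(j+1)(j+2)/2$ times its squared mean. Minkowski's inequality gives $\|\Delta\|_2\le(p+1)\|\Delta\|_1$.

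Any event $E$ thus has conditional probability at most $(p+1)\mathbb Q(E)^{1/2}$. In particular, events that are exponentially unlikely under $\mathbb Q$ remain so.

*The conditioned column.* Put $L=K-s\succeq S$ and $\hat z=\zeta+\rho m$. By Cauchy–Schwarz,
$$\frac{\zeta\zeta^T}N\preceq\Theta\,\big(L+s(1-\Sigma)\big),\qquad\Theta=\frac{[\hat z^2\sqrt{1-m^2}\,]}S+\frac{\rho^2(1+[m^2])}s. \tag{24}$$

Set $q=q^0+Wy$, so that $q_i=\frac12\kappa(m_i)m_i$ and $\zeta_i=(q_i-q_i^0)\sqrt N/|y|$. By (19) and (23), the empirical law of $(m_i,\hat z_i)$ tends to that of $(\mathsf m_\delta,z)$. The summands in (24) are at most $C(1+(q_i^0)^2+|q_i|)$, and $[q^2]$ is bounded, so they are uniformly integrable. Hence
$$\Theta\to\frac1S\,\mathbb E\Big(z^2\sqrt{1-\mathsf m_\delta^2}\Big)+\frac\alpha s.$$

By (19), $\sqrt{1-\mathsf m_\delta^2}$ is a decreasing function of $|q^0+\beta z|$. Its average over a symmetric unimodal $q^0$ is a non-increasing function of $|z|$, by Anderson's inequality [19]. Its covariance with $z^2$ is therefore not positive. It follows that
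$$\lim\Theta\le\frac wS+\frac\alpha s=1.$$

*The other columns.* Let $B=s+(1+\gamma)L-\zeta\zeta^T/N$. By (24), whp
$$B-s\Sigma=(1+\gamma)L+s(1-\Sigma)-\zeta\zeta^T/N\succeq\gamma S/2.$$
This matrix differs from $(1+\gamma)L$ by a matrix of rank at most two. Hence $N^{-1}\operatorname{tr}(B-s\Sigma)^{-1}\le w/S+o(1)$.

Lemma 5, applied under $\mathbb Q$, now gives $UU^T\preceq(1+2\gamma)^2B$ whp. Thus
$$J=\zeta\zeta^T/N+UU^T\preceq(1+2\gamma)^3K .$$
Since $\gamma$ was arbitrary, the lemma follows. ∎

As $V\le N\|J\|$, Lemma 6 implies that $V(m)\le\sum_i\kappa(m_i^\delta)(1-m_i^2)+o(N)$ uniformly on $\mathcal Q$. At $m=m^\delta$ the sum, divided by $N$, tends to $s(1-c)+Sw=S^2$. Together with Lemma 4 this gives
$$V(m^\delta)/N\to S^2. \tag{25}$$
Moreover, $m^\delta$ is a stationary point of the concave function $q^0\cdot m+\frac14\sum_i\kappa(m_i^\delta)(1-m_i^2)-|A(m)|^2/2\delta$, and so maximises it. Consequently, uniformly on $\mathcal Q$,
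$$P(m)-|A(m)|^2/2\delta\le P(m^\delta)+o(N). \tag{26}$$

### 4.4. Removing the penalty

In each phase we show that $\mathsf m_\delta\to\mathsf m^*$ in $L^2$, and that $[(m^*-m^\delta)^2]\to0$ as $N\to\infty$ and then $\delta\to0$. By (5) and (25), this gives the empirical law of $m^*$ and the limit $V(m^*)/N\to S(\mathsf m^*)^2$. Together with the limit of $|A^*|^2/N$, that proves (18).

*The ergodic phase.* For $\alpha>\alpha_c$, comparison with $\mathsf m^*$ gives $R(\mathsf m_\delta)^2\le R_{\min}^2+O(\delta)$. By strong convexity, $\mathsf m_\delta\to\mathsf m^*$. Lemma 3(a) and (23) then give $|A^*|/\sqrt N\to R_{\min}$.

For small $\delta$, Lemma 3(a) applies to $m^*$, to $m^\delta$ and to their midpoint. The parallelogram identity yields $[(m^*-m^\delta)^2]\le8\gamma$.

*The non-ergodic phase.* For $\alpha<\alpha_c$, Lemma 3(b) gives $A^*=0$ whp. Comparison with $\mathsf m^*$ shows that $\mathcal F(\mathsf m_\delta)\ge\mathcal F(\mathsf m^*)$ and $0<R(\mathsf m_\delta)=O(\sqrt\delta)$. Mixing $\mathsf m_\delta$ with a fraction $O(\sqrt\delta)$ of the function (17) makes $R\le0$. Strong concavity of $\mathcal F$ then gives $\mathsf m_\delta\to\mathsf m^*$, and $R(\mathsf m^*)=0$.

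By (23) and Lemma 3(b), some $\hat m\in\mathcal M$ lies within $O(\sqrt\delta)$ of $m^\delta$ in $\ell^\infty$. By (26) and (5), $(P(m^*)-P(\hat m))/N$ tends to zero in the double limit. Strong concavity gives
$$P(m^*)-P(\hat m)\ge\tfrac14\sum_iJ_{ii}(m_i^*-\hat m_i)^2,$$
which proves the claim.

It remains to pass to the limit in (19). The values of $\beta$ stay bounded as $\delta\to0$. Otherwise $\mathsf m^*$ would be the function (17), for which $R<0$.

Since $s\ge\alpha$, we have $|\mathsf m_\delta|\le2|q^0+\beta z|/\alpha$. This keeps $c$ away from one, because zero lies in the support of $q^0$. So $\mathsf m^*$ solves (19) with some $\beta\ge0$. If $\beta=0$, then $\mathsf m^*$ would not depend on $z$, and $R$ would be positive. Hence $\beta>0$, and (20) holds.

Conversely, (19) and (20) are the Kuhn–Tucker conditions of the concave problem that defines $\mathsf m^*$. Their solution is therefore unique. This completes the proof of Theorem 2. ∎

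## 5. The Phase Diagram and the Conventional Game

By Theorems 1(i) and 2, every game in the family (2), (3) with Gaussian strategies has the same two phases. The time-averaged bids vanish for $\alpha<\alpha_c$ and are predictable for $\alpha>\alpha_c$. We now describe the volatility (18).

*The ergodic phase.* Here $H$ and $c$ follow from (17), and
$$w=\frac\rho{\sqrt{2\pi}}\int_{-1}^1\sqrt{1-m^2}\,e^{-\rho^2m^2/2}\,dm .$$
Replacing $w$ by $\sqrt{1-c}$ in (18) would give the oscillating contribution found in the global spherical models [4, 5]. Dropping $w$ gives the standard approximation $H+\frac12(1-c)$ for the conventional game [2].

That approximation becomes exact in the present model when the noise is strong. The rows in $F$ are independent, so (16) reduces to $X=\tau^2(2\Lambda-J)^{-1}$. The condition $X_{ii}\le1$ forces $2\lambda_i\ge\tau^2$. Thus $X$ is diagonal up to $O(\tau^{-2})$ in operator norm, and $\sigma_\tau^2\to H+\frac12(1-c)$ as $N,\tau\to\infty$.

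*The transition.* As $\alpha\uparrow\alpha_c$, the set $\{R\le0\}$ shrinks to the function (17). The volatility (18) is therefore continuous across the transition. Its value there is about $0.44$, for every initial law allowed in Theorem 2.

*Strongly biased starts.* Fix $\alpha<\alpha_c$. Let $q^0=\vartheta\tilde q$, where $\tilde q$ is symmetric unimodal with finite variance and no atom, and let $\vartheta\to\infty$.

The ratio $\beta/\vartheta$ stays away from zero and infinity. Otherwise (19) would send $\mathsf m^*$ to $\operatorname{sgn}\tilde q$ or to the function (17), and neither has $R=0$. Every limit point of $\mathsf m^*$ is therefore $(z+\text{const}\cdot\tilde q)/\rho$ truncated to $[-1,1]$.

For such a function, Gaussian integration by parts turns $R=0$ into $\mathbb P(|\mathsf m|<1)=\alpha$. Hence $1-c\le\alpha$ and $w\le\alpha$ in the limit, so that
$$\limsup_{\vartheta\to\infty}\sigma^2\le2\alpha.$$
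This is the low-volatility branch.

*Small $\alpha$.* The high-volatility branch can be described without assuming unimodality.

**Theorem 7.** *Let the strategies be Gaussian. Let the $q_i^0$ be independent of each other and of the strategies, with any common law of finite variance. Put $v=0$ if $\mathbb E|q^0|^{-1}\le2$. Otherwise let $v>0$ solve*
$$\mathbb E\big((q^0)^2+v^2\big)^{-1/2}=2.$$
*For each sufficiently small $\alpha$, whp as $N\to\infty$ and $\tau\downarrow0$,*
$$|\alpha\sigma_\tau^2-2v^2|\le C\alpha^{1/8},$$
*where $C$ depends only on the initial law.*

*Proof.* Put $\ell_i=((q_i^0)^2+v^2)^{1/2}$ and $m_i^0=q_i^0/\ell_i$. Then $\mathbb E\ell^{-1}\le2$ and $v\,\mathbb E\ell^{-1}=2v$.

Apply Lemma 5 with $\Sigma=1$, $s=\sqrt\alpha$ and $B=s+2\operatorname{diag}(\ell_i)$. It gives $J\preceq(1+2\sqrt\alpha)B$ whp. By (4), for all $m\in\mathcal Q$,
$$P(m)/N\le[q^0m^0]+v^2-\tfrac12[\ell(m-m^0)^2]+O(\sqrt\alpha).$$

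The vector $m^0$ is independent of the strategies, so whp $|A(m^0)|\le2\sqrt{\alpha N}$. Also $|R_{\min}|\to\sqrt{2/\pi}$ as $\alpha\to0$. Lemma 3(b) therefore provides a point of $\mathcal M$ within $O(\sqrt\alpha)$ of $m^0$ in $\ell^\infty$. Lemma 4 at that point gives
$$P(m^*)/N\ge[q^0m^0]+v^2-O(\alpha^{1/4}).$$

The two bounds imply $[\ell(m^*-m^0)^2]=O(\alpha^{1/4})$, and hence $[q^0(m^*-m^0)]=O(\alpha^{1/8})$. Therefore $V(m^*)/N=4v^2+O(\alpha^{1/8})$. The claim follows from (5) and (7). ∎

For starts with $|q_i^0|=q_0$ this gives $\alpha\sigma^2\to\max\{\frac12-2q_0^2,0\}$. There is thus a critical bias $q_0=\frac12$, analogous to the one found for the conventional game in [3].

If instead the initial law has a continuous density that is positive at zero, then $\mathbb E|q^0|^{-1}=\infty$. The volatility is then of order $1/\alpha$ however wide the law is. Simulations of the conventional game in [4] suggested that, at fixed variance, the shape of the initial law matters only quantitatively. In the present model it decides whether the $1/\alpha$ divergence occurs at all.

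*The conventional game.* Let $\sigma_0^2(\alpha)$ be the value of (18) for $q^0=0$. For this start $m^*$ maximises $V$ on $\mathcal M$. Combining (6) with Theorem 2 gives the following bound.

**Corollary 8.** *Let the strategies be Gaussian, $\alpha\neq\alpha_c$ and $\gamma>0$. Whp the conventional batch MG satisfies $\limsup_T\sigma^2(T)\le\sigma_0^2(\alpha)+\gamma$, simultaneously for all initial scores.*

This bound has the correct order at small $\alpha$. From a *tabula rasa* start, the conventional choice $m=\operatorname{sgn}(Wy)$ maximises $y\cdot A(m)$ over $\mathcal Q$, and almost surely $y(t)\neq0$ for $t\ge1$. By Lemma 3(b), its volatility is at least $R_{\min}^2/2\alpha-o(1)$. As $\alpha\to0$ this lower bound behaves as $1/(\pi\alpha)$, while $\sigma_0^2\sim1/(2\alpha)$.

## 6. Conclusions

Replacing the global spherical constraint by one constraint per agent gives a minority game with the conventional transition point and an exactly computable volatility. The solution extends into the non-ergodic phase. There the initial scores enter as the linear term of a concave variational problem, and they select between high and low volatility.

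The solvable limit still differs from the conventional game. At weak noise it oscillates persistently in both phases, and at large $\alpha$ its volatility exceeds the random-trading value. For the conventional batch game itself we have proved bounds on the volatility, not its value.

Three restrictions remain. The limit $\epsilon\to0$ is taken before $N\to\infty$ and $\tau\to0$. The thermodynamic limit uses Gaussian strategies. Finally, Theorem 2 needs unimodality below $\alpha_c$, chiefly to prove $\lim\Theta\le1$ in Lemma 6. For other initial laws we expect that an isolated eigenvalue can carry part of the oscillation, and their volatility at finite $\alpha$ is left open.
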